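# Trajectory estimation from place cells with finite spacing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conditional density of a Gauss–Markov process observed through Poisson place cells with Gaussian tuning curves. Twum-Danso and Brockett showed that this density is Gaussian once the sum of the tuning curves is replaced by a constant. Here no such replacement is made. We give an exact formula for the departure from their Gaussian. For controllable and detectable movement models, with total rate bounded above and away from zero, we bound moments of this departure uniformly in time. On a cubic lattice of spacing $\alpha\to0$, at any fixed time and rate, the excess mean square error of the Gaussian filter is $\exp(-(4\pi^2+o(1))/\alpha^2)$. For the position error averaged over a fixed horizon, and movement that is equally smooth in all directions, we find a necessary and sufficient condition on spacing and rate for that filter to be asymptotically optimal. In the same setting, a memoryless correction makes the relative excess error exponentially small in $1/\alpha^2$, uniformly over all rates $\lambda\ge1$.

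*Keywords:* Place cells; Poisson processes; Conditional density; Theta functions; Asymptotic efficiency

## 1. Introduction

This paper asks how much is lost when a discrete array of place cells is decoded as though it were a continuum, and how the loss can be repaired. A discrete array has a total firing rate that varies with position, so the intervals between spikes carry information. We measure the effect of ignoring that information.

Our starting point is Theorem 2 of Twum-Danso and Brockett (2001). It treats a Gauss–Markov process observed by a lattice of cells with Gaussian tuning. Under the hypothesis that the total rate may be replaced by its limit at zero spacing, it propagates a Gaussian conditional density by equations of Kalman type. For a continuum of sensors these equations are exact (Rhodes & Snyder, 1977), and they underlie later studies of optimal tuning such as Susemihl, Meir and Opper (2013). Harel, Meir and Opper (2018) allow a nonconstant total rate. They project the density onto the Gaussian family and assess the result by simulation.

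Among general results, Del Moral and Gerber (2026) bound the effect of one-step errors of size $\Delta$ on a discrete time filter by a multiple of $\Delta\log(1+1/\Delta)$, uniformly in time. Their filtering results impose a compatibility condition on the observations, which data generated by the model satisfy only over finite horizons. We know of no earlier result giving the size of the error in the place cell filter or its dependence on the spike rate.

Our analysis goes beyond this literature in three respects.

1. We remove the approximation hypothesis. Theorem 1 describes the true conditional density for any array with bounded total rate. Theorem 2 bounds its distance from the Gaussian uniformly in time, for controllable and detectable models with total rate bounded away from zero. The motion may be unstable and its noise degenerate.
2. For lattices, at fixed time and rate, Theorem 3 determines the exact exponential order of the error as the spacing shrinks.
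3. For equally smooth coordinates and time-averaged position error, Theorem 4 shows that the Gaussian filter has an error floor at every positive spacing, and locates the rate at which the floor begins to matter. It also gives a corrected estimate, based on the same statistics, which has no floor.

Sections 2 and 3 set out the models. Section 4 derives the exact density, Section 5 compares it with the Gaussian, and Section 6 compares decoders at all rates. Two auxiliary estimates are proved in the appendices. The letter $c$ denotes a finite positive constant that may change from line to line.

## 2. Gauss–Markov models for movement

Throughout, $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$ satisfy

$$dx=Ax\,dt+B\,dw,\qquad y=Cx .$$

Here $w$ is a standard Wiener process, $C$ has rank $m$, and $x_0$ is Gaussian, independent of $w$, with mean zero and covariance $\Sigma_0>0$. We call $y$ the position. The following notion is needed only in Section 6.

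**Definition.** The model has *order* $r\ge1$ if $CA^jB=0$ for $0\le j\le r-2$ and $B_r=CA^{r-1}B$ has rank $m$.

In this case $y^{(j)}=CA^jx$ for $j<r$, and $dy^{(r-1)}=CA^rx\,dt+B_r\,dw$. Brownian motion has order one. A position–velocity model driven by nondegenerate white acceleration has order two.

Let $O$ be the matrix obtained by stacking $C,CA,\dots,CA^{r-1}$, and let $\#$ denote the Moore–Penrose inverse. We record the usual construction of a right inverse of the system.

**Lemma 1.** Suppose the model has order $r$. Let $\mu$ be an $\mathbb R^m$-valued process with $r-1$ continuous derivatives, such that $\mu^{(r-1)}$ is a semimartingale. Then $O$ has full row rank, and the solution of

$$dz=Az\,dt+BB_r^{\#}\big(d\mu^{(r-1)}-CA^rz\,dt\big),\qquad z_0=O^{\#}(\mu_0,\dots,\mu_0^{(r-1)}),$$

satisfies $Oz_t=(\mu_t,\dots,\mu_t^{(r-1)})$. In particular $Cz=\mu$.

**Proof.** The product $O\,[A^{r-1}B,\dots,B]$ is block triangular with diagonal blocks $B_r$, which gives the rank. The equation gives $d(CA^{r-1}z)=d\mu^{(r-1)}$ and $d(CA^jz)=CA^{j+1}z\,dt$ for $j\le r-2$. Integrate these in turn. ∎

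## 3. Place cell arrays for measurement

The cells are indexed by a finite or countable set of centers $s\in\mathbb R^m$. Given the path of $x$, they are independent Poisson counters with rates

$$\lambda_s(y_t)=a_s e^{-|y_t-s|^2/2},\qquad a_s>0 .$$

We assume that $\Lambda=\sum_s\lambda_s$ is bounded. The sums of the $a_s$ over unit balls are then uniformly bounded, so every derivative of $\Lambda$ is bounded. Put

$$L=\sup_y|\nabla\Lambda(y)| .$$

We write $N_t$ for the total count, $\mathcal F_t$ for the spike record up to time $t$, and $\langle\cdot\rangle=E[\,\cdot\mid\mathcal F_t]$.

**Definition.** Let $\Gamma\subset\mathbb R^m$ be a lattice whose fundamental cell has unit volume. The *lattice array* with spacing $\alpha$ and rate $\lambda$ has centers $\alpha\Gamma$ and amplitudes $a_s=\lambda\alpha^m(2\pi)^{-m/2}$.

Let $\Gamma^*=\{k:k^\top s\in2\pi\mathbb Z\text{ for all }s\in\Gamma\}$. Suppose its shortest nonzero vectors have length $k_*$ and are $\nu$ in number. Set

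$$\omega=k_*/\alpha,\qquad \epsilon=e^{-\omega^2/2}.$$

The array of Twum-Danso and Brockett has $\Gamma=\mathbb Z^m$, so that $\omega=2\pi/\alpha$ and $\nu=2m$. By Poisson summation,

$$\Lambda=\lambda\theta,\qquad \theta(y)=\sum_{k\in\alpha^{-1}\Gamma^*}e^{-|k|^2/2}\cos(k^\top y).\tag{1}$$

We shall also use

$$g=\nabla\log\theta,\qquad \phi(y)=y+g(y)=\sum_s\frac{\lambda_s(y)}{\Lambda(y)}\,s .$$

The map $\phi$ is the center of mass map defined in Section 3 of their paper.

Fix any $\alpha_0>0$. Appendix B shows that, uniformly in $y$ and in $0<\alpha\le\alpha_0$, for each $j\ge0$,

$$|\nabla^j(\theta-1)|\le c_j\omega^j\epsilon,\qquad |\nabla^jg|\le c_j\omega^{j+1}\epsilon,\qquad c^{-1}\le\theta\le c,\qquad c^{-1}I\le\nabla\phi\le cI.\tag{2}$$

Thus $\phi$ is the gradient of a strongly convex function. It is a bijection of $\mathbb R^m$ with Lipschitz inverse.

## 4. Reconstruction I: the exact conditional density

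The *Gaussian filter* starts from $\hat x_0=0$ and $\Sigma_0$. Between spikes it follows

$$\dot{\hat x}=A\hat x,\qquad \dot\Sigma=A\Sigma+\Sigma A^\top+BB^\top,$$

and at a spike of cell $s$ it jumps to

$$\Sigma_+=(\Sigma_-^{-1}+C^\top C)^{-1},\qquad \hat x_+=\hat x_-+\Sigma_+C^\top(s-C\hat x_-).$$

This is the filter of Twum-Danso and Brockett, with the gain that results from the product of Gaussians in their proof. Let $\gamma_t$ be the Gaussian density with mean $\hat x_t$ and covariance $\Sigma_t$, and put $\hat y=C\hat x$ and $Y=C\Sigma C^\top$.

Fix a record with times $t_j\le t$ and centers $s_j$. In the *auxiliary model* the times are deterministic and one observes $s_j=y_{t_j}+\xi_j$, with independent standard Gaussian noises $\xi_j$. The equations above are its Kalman filter. Hence $\Sigma_t$ is the least error covariance of a linear estimate of $x_t$ in that model. In particular $\Sigma_t\le\operatorname{Cov}(x_t)$.

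Let $G$ be the conditional law of the path on $[0,t]$ in the auxiliary model, and let $K(u,u')=\operatorname{Cov}_G(x_u,x_{u'})$. Let $\Phi(t,u)$ be the transition matrix that follows $A$ between spikes and is multiplied on the left by $I-\Sigma_+C^\top C$ at each spike in $(u,t]$.

In the auxiliary model, $x_t-\hat x_t$ equals $\Phi(t,u)(x_u-\hat x_u)$ plus a term involving only noise after time $u$. Call the covariance of that term $R(t,u)$. Since $x_t-\hat x_t$ is orthogonal to the observations,

$$\Sigma_t=\Phi(t,u)\Sigma_u\Phi(t,u)^\top+R(t,u),\qquad K(t,u)=\Phi(t,u)\Sigma_u .\tag{3}$$

Define

$$b_t=-\int_0^t\Phi(t,u)\Sigma_uC^\top\nabla\Lambda(y_u)\,du,\qquad \kappa_t=\int_0^t\big\|\Sigma_t^{-1/2}\Phi(t,u)\Sigma_uC^\top\big\|\,du .$$

Let $\rho_t$ be the true density of $x_t$ given $\mathcal F_t$, with mean $\bar x_t$ and covariance $P_t$, and put $\bar y=C\bar x$. We compare $\rho_t$ with $\gamma_t$ in two ways. The first is the relative entropy $D_t=\int\rho_t\log(\rho_t/\gamma_t)$. The second is the $L^\infty$ transport distance $W_t$, the least $d$ for which the two laws can be coupled so as to differ by at most $d$ almost surely.

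**Theorem 1.** For any array with bounded total rate, $\rho_t=\gamma_te^{\psi_t}$, where

$$\Sigma_t\nabla\psi_t(x)=E[\,b_t\mid\mathcal F_t,\ x_t=x\,].\tag{4}$$

Consequently

$$\bar x_t=\hat x_t+\langle b_t\rangle,\qquad P_t=\Sigma_t+\langle b_t(x_t-\bar x_t)^\top\rangle,\tag{5}$$

and

$$|\bar x_t-\hat x_t|\le W_t\le\|\Sigma_t\|^{1/2}L\kappa_t,\qquad D_t\le\tfrac12(L\kappa_t)^2.\tag{6}$$

**Remark 1.** Replacing $\Lambda$ by a constant makes $b$ vanish and recovers the theorem of Twum-Danso and Brockett. The bounds (6) require no smallness of $L$, and they depend on the record only through the spike times.

**Remark 2.** We use two known inequalities. Let $\gamma$ be the standard Gaussian density and let $\rho=\gamma e^\psi$ be a probability density with $|\nabla\psi|\le\ell$. Then $\int\rho\log(\rho/\gamma)\le\ell^2/2$, by the logarithmic Sobolev inequality of Gross (1975). Also, the $L^\infty$ transport distance between $\rho$ and $\gamma$ is at most $\ell$ (Khudiakova, Maas & Pedrotti, 2024, Proposition 1.1).

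**Proof.** Given the path, the record has density

$$\prod_j\lambda_{s_j}(y_{t_j})\,\exp\Big(-\int_0^t\Lambda(y_u)\,du\Big)\tag{7}$$

(Brémaud, 1981). The product is proportional to the likelihood in the auxiliary model. By Bayes' rule, the true conditional law of the path is therefore $G$ reweighted by the exponential factor in (7).

Under $G$ we can write $x_u=\tilde x_u+K(t,u)^\top\Sigma_t^{-1}x_t$, with the process $\tilde x$ independent of $x_t$. Up to a normalizing constant,

$$e^{\psi_t(x)}=E_G\exp\Big(-\int_0^t\Lambda\big(C\tilde x_u+CK(t,u)^\top\Sigma_t^{-1}x\big)\,du\Big).$$

Since $\nabla\Lambda$ is bounded, we may differentiate under the expectation. This gives

$$\nabla\psi_t(x)=-\Sigma_t^{-1}\int_0^tK(t,u)C^\top E[\nabla\Lambda(y_u)\mid\mathcal F_t,\ x_t=x]\,du ,$$

which is (4), by (3).

Write $\bar b(x)$ for the right side of (4). It is bounded, so $\rho_t$ has Gaussian tails, and

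$$\Sigma_t\nabla\rho_t=(\bar b(x)-x+\hat x_t)\rho_t .$$

Integrating against $1$ and against $(x-\bar x_t)^\top$ yields (5).

In the variable $\Sigma_t^{-1/2}(x-\hat x_t)$, the gradient of $\psi_t$ is $\Sigma_t^{-1/2}\bar b$, whose length is at most $L\kappa_t$. Remark 2 now gives (6). ∎

## 5. Reconstruction II: accuracy of the Gaussian solution

The neglected term acts at all times, so its effect might accumulate. We first show that it does not.

**Theorem 2.** Suppose that $(A,B)$ is controllable, $(A,C)$ is detectable and $0<\lambda_-\le\Lambda\le\lambda_+$. There is $p_0\in(0,\infty]$, depending only on $A$, $C$ and $\lambda_-$, such that for $0<p<p_0$,

$$\sup_{t\ge0}E\big[W_t^p+D_t^{p/2}\big]\le cL^p .$$

The constant depends only on $p,A,B,C,\Sigma_0$ and $\lambda_\pm$. If no eigenvalue of $A$ has positive real part, then $p_0=\infty$. In every case $p_0\to\infty$ as $\lambda_-\to\infty$.

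**Remark 3.** For lattice arrays with fixed $\lambda$ and $\alpha\le\alpha_0$, the bounds (2) supply common values of $\lambda_\pm$ and give $L\le c\omega\epsilon$. Whenever $p_0>2$, it follows that

$$\sup_{t\ge0}E[W_t^2+D_t]\le c\,\omega^2e^{-\omega^2}.\tag{8}$$

This covers Brownian motion and integrated Brownian motion at every positive rate.

**Remark 4.** For unstable motion, gaps between observations can make the moments of $\Sigma_t$ itself unbounded (compare Sinopoli et al., 2004). We do not claim that our $p_0$ is the largest possible. Contraction in the norm defined by $\Sigma^{-1}$, used below, is a classical device (Jazwinski, 1970; see Bougerol, 1993, for random coefficients).

**Proof.** Choose coordinates in which $A=\operatorname{diag}(A',A'')$ and $C=[C',C'']$, where $A'$ contains exactly the eigenvalues with negative real part. The component $x'_t$ has bounded covariance, and $(A'',C'')$ is observable.

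Observability provides distinct $\tau_1,\dots,\tau_n\in(0,1)$ for which the stack of the matrices $C''e^{A''(\tau_i-1)}$ is injective. By continuity there are disjoint intervals $I_1,\dots,I_n\subset(0,1)$, of a common length $\delta$, such that the stack has a uniformly bounded left inverse whenever $\tau_i\in I_i$. If $x''$ is absent, any such intervals will do.

Let $\sigma_0$ be the maximum of zero and the real parts of the eigenvalues of $A$, and put

$$q_0=1-(1-e^{-\lambda_-\delta})^n,\qquad p_0=\frac{\log(1/q_0)}{3\sigma_0}.$$

This $p_0$ has the stated dependence on $A$ and $\lambda_-$. Given $p<p_0$, choose $\sigma>\sigma_0$ and $q\in(q_0,1)$ with $3\sigma p<\log(1/q)$, and an integer $n_0\ge\lambda_+/(q-q_0)$.

Call the block $(j,j+1]$ *good* if it contains a spike in each $j+I_i$ and at most $n_0$ spikes altogether. Given the path of $x$, the blocks are independent. By Markov's inequality, each fails to be good with conditional probability at most $q_0+\lambda_+/n_0\le q$.

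We claim that on a good block

$$\Sigma_{j+1}\le cI,\qquad R(j+1,j)\ge c^{-1}I.\tag{9}$$

Both are statements about the auxiliary model. An observation at $j+\tau_i$ equals $C''e^{A''(\tau_i-1)}x''_{j+1}$ plus a term of bounded variance. Estimate $x''_{j+1}$ using the left inverse, and estimate $x'_{j+1}$ by zero. This proves the first bound.

For the second, $R(j+1,j)$ is the error covariance of an estimate that starts from the exact value of $x_j$. It is therefore at least the conditional covariance of $\Delta=x_{j+1}-e^Ax_j$, given $x_j$ and the observations in the block. After the contribution of $x_j$ is subtracted, these observations have the form $Z\Delta+\xi'$. Here $\xi'$ is independent of $\Delta$, $\operatorname{Cov}(\xi')\ge I$ and $\|Z\|^2\le cn_0$. Controllability gives $\operatorname{Cov}(\Delta)>0$, so

$$R(j+1,j)\ge(\operatorname{Cov}(\Delta)^{-1}+Z^\top Z)^{-1}\ge c^{-1}I .$$

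By (3), the matrices $\Sigma_t^{-1/2}\Phi(t,u)\Sigma_u^{1/2}$ have norm at most one. They multiply over adjacent intervals, and by (9) their norm over a good block is at most some fixed $q_1<1$. Let $J_j$ be the number of good blocks inside $(j+1,t]$. Spikes only decrease $\Sigma$, so $\|\Sigma_u\|\le c(1+\|\Sigma_j\|)$ for $j\le u\le j+1$. Hence

$$(1+\|\Sigma_t\|)^{1/2}\kappa_t\le c\sum_{0\le j\le t}(1+\|\Sigma_t\|)^{1/2}(1+\|\Sigma_j\|)^{1/2}q_1^{J_j}.\tag{10}$$

Let $t'$ be the end of the last good block completed by time $t$, or zero if there is none. Then $\|\Sigma_t\|\le ce^{2\sigma(t-t')}$ and $\Pr(t-t'\ge i+1)\le q^i$. Our choice of $\sigma$ and $q$ gives $\sup_tE\|\Sigma_t\|^{3p/2}<\infty$. Conditional independence also gives

$$E\,q_1^{3pJ_j}\le\big(q+(1-q)q_1^{3p}\big)^{t-j-2}.$$

By Hölder's inequality with three factors, the $p$th moment of the $j$th term in (10) decays geometrically in $t-j$. We sum by Minkowski's inequality if $p\ge1$, and by subadditivity if $p<1$. The $p$th moment of (10) is thus bounded uniformly in $t$, and (6) completes the proof. ∎

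The exponent in (8) cannot be improved, even if only the position estimate is of interest.

**Theorem 3.** Take any model of Section 2 and any lattice $\Gamma$, and fix $\lambda>0$ and $t>0$. As $\alpha\to0$, each of

$$E|\bar y_t-\hat y_t|^2,\qquad EW_t^2,\qquad ED_t$$

equals $\exp(-(1+o(1))\omega^2)$.

**Remark 5.** The first quantity is the excess mean square error $E|y_t-\hat y_t|^2-E|y_t-\bar y_t|^2$. At a given cell density, its decay exponent is largest when $\Gamma^*$ is a densest lattice packing. In the plane this selects the hexagonal array (Conway & Sloane, 1999), with $k_*^2=8\pi^2/\sqrt3$ against $4\pi^2$ for the square array. The same duality appears in sampling theory (Petersen & Middleton, 1962).

**Proof.** On $[0,t]$ the matrix $\Sigma$ is bounded by a constant, and so is $\kappa_t\le\|C\|\int_0^t\|\Sigma_u\|^{1/2}du$. The upper bounds follow from (2) and (6).

We have $W_t\ge|\bar x_t-\hat x_t|$. The variational formula for relative entropy, applied to linear functions, gives $D_t\ge\frac12|\Sigma_t^{-1/2}(\bar x_t-\hat x_t)|^2$. It therefore suffices to bound the first quantity from below. We do this by exhibiting records on which the terms of (1) cannot cancel.

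Let $\ell_1,\dots,\ell_m$ be a basis of $\Gamma$, and let $c_1$ bound $\|\operatorname{Cov}(y_u)\|$ on $[0,t]$. Fix $\eta\in(0,\frac12)$ so small that

$$2k_*\max_i|\ell_i|\sqrt{c_1\eta}\le1 .$$

Choose an integer $M$ and $\delta\in(0,t)$ such that any $M$ spikes in $[t-\delta,t]$ force $Y_t\le\eta I$. This is possible because the average of the auxiliary observations estimates $y_t$ with error covariance at most $(c\delta+1/M)I$. From now on constants may depend on $\eta,M,\delta$, and $\alpha$ is small. Put $h=e^{-\eta\omega^2}$, and fix $k_1\in\alpha^{-1}\Gamma^*$ of length $\omega$.

Consider records with exactly $M$ spikes in $[0,t]$. The first $M-1$ lie in $[t-\delta,t-\delta/2]$ and come from the cell at the origin. The last occurs at a time $t_M\in[t-h,t]$ and comes from the cell $s=\alpha\ell_i$. Since $M$ is fixed, $Y_t\ge c^{-1}I$. We may thus choose $i$, as a function of the spike times, so that

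$$|s^\top Y_tk_1|\ge c^{-1}.$$

Integrating (7) over paths on which $y$ stays in a fixed large ball shows that these records have probability at least $c^{-1}\alpha^{mM}h$.

For such a record put $H(u,u')=CK(u,u')C^\top$, so that $H(t,t)=Y_t$. The prior mean and all but the last center are zero, and hence $E_Gy_u=H(u,t_M)s$. The prior covariance of $y$ is Lipschitz on $[0,t]^2$. The Gaussian conditioning formula shows that $H$ is Lipschitz as well, uniformly over the spike times.

By (2) and (7), the true conditional path law has density $1+O(\epsilon)$ with respect to $G$. Thus $\langle\nabla\Lambda(y_u)\rangle=E_G\nabla\Lambda(y_u)+O(\omega\epsilon^2)$. Write $\chi_k(u',u)=s^\top H(u',u)k$. Then (1) and (5) give

$$s^\top(\bar y_t-\hat y_t)=\lambda\sum_{k\ne0}\int_0^te^{-(|k|^2+k^\top H(u,u)k)/2}\,\chi_k(t,u)\sin\chi_k(t_M,u)\,du+O(\epsilon^2).$$

The terms with $|k|>2\omega$ contribute $O(\epsilon^2)$. The number of other terms is independent of $\alpha$. For them, the Cauchy–Schwarz inequality gives $|\chi_k(t,u)|\le|s||k|\sqrt{c_1\eta}\le1$, and the Lipschitz property gives $|\chi_k(t,u)-\chi_k(t_M,u)|\le ch$. Therefore

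$$\chi_k(t,u)\sin\chi_k(t_M,u)\ge\tfrac12\chi_k(t,u)^2-ch .$$

For $t-\alpha^2\le u\le t$ we have $|\chi_{k_1}(t,u)|\ge c^{-1}$ and $k_1^\top H(u,u)k_1\le\eta\omega^2+c$. Keeping only this part of the positive contribution, and using $\epsilon\le h$, we obtain

$$s^\top(\bar y_t-\hat y_t)\ge c^{-1}\alpha^2\epsilon\sqrt h-c\epsilon h .$$

For small $\alpha$ the first term dominates, so $|\bar y_t-\hat y_t|\ge c^{-1}\alpha\epsilon\sqrt h$ on these records. It follows that

$$E|\bar y_t-\hat y_t|^2\ge c^{-1}\alpha^{2+mM}e^{-(1+2\eta)\omega^2}.$$

Since $\eta$ can be arbitrarily small, the theorem is proved. ∎

## 6. Comparison of decoders at all spike rates

The constants in Section 5 depend on the rate. As the rate grows the optimal error shrinks, and a small ripple in $\Lambda$ can become the main source of error. We compare the optimal estimate $\bar y$, the Gaussian estimate $\hat y$ and the *corrected estimate*

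$$\tilde y_t=\phi^{-1}(\hat y_t).$$

For $T\ge1$ define

$$(f,f')_T=\frac1T\int_0^TE[f_t^\top f'_t]\,dt,\qquad \|f\|_T^2=(f,f)_T .$$

The three errors, and the variance reported by the Gaussian filter, are

$$\bar{\mathcal E}=\|y-\bar y\|_T^2,\qquad \hat{\mathcal E}=\|y-\hat y\|_T^2,\qquad \tilde{\mathcal E}=\|y-\tilde y\|_T^2,\qquad v=\frac1T\int_0^TE\operatorname{tr}Y_t\,dt .$$

**Theorem 4.** Suppose the model has order $r$ and is observed by a lattice array. Fix $T\ge1$ and any $\alpha_0>0$. Put $\beta=1-1/(2r)$ and $\epsilon_r=\omega^{r+2}e^{-\omega^2/2}$. There is a constant $c$ such that, for all $\lambda\ge1$ and $0<\alpha\le\alpha_0$,

$$c^{-1}\lambda^{-\beta}\le\bar{\mathcal E}\le c\lambda^{-\beta},\qquad |\bar{\mathcal E}-v|\le c\,\epsilon_r\bar{\mathcal E},\tag{11}$$

$$\Big|(\hat{\mathcal E}-\bar{\mathcal E})^{1/2}-\|g(y)\|_T\Big|\le c\,\epsilon_r\bar{\mathcal E}^{1/2},\tag{12}$$

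$$\bar{\mathcal E}\le\tilde{\mathcal E}\le(1+c\,\epsilon_r^2)\,\bar{\mathcal E}.\tag{13}$$

If all eigenvalues of $A$ have negative real part and $n=mr$, then $c$ can be taken independent of $T$. The number $\|g(y)\|_T$ is positive and independent of $\lambda$. For fixed $T$, as $\alpha\to0$,

$$\|g(y)\|_T^2=(\nu+o(1))\,\omega^2e^{-\omega^2}.\tag{14}$$

**Corollary.** Under these hypotheses, let $\alpha\to0$ while $\lambda\ge1$ varies in any manner. Then $\tilde{\mathcal E}/\bar{\mathcal E}\to1$ always, whereas

$$\hat{\mathcal E}/\bar{\mathcal E}\to1\quad\text{if and only if}\quad\lambda^\beta\omega^2e^{-\omega^2}\to0 .$$

If instead $\alpha$ is fixed and $\lambda\to\infty$, then $\hat{\mathcal E}\to\|g(y)\|_T^2>0$, while $\tilde{\mathcal E}$ has the optimal order $\lambda^{-\beta}$.

**Remark 6.** For the cubic lattice, the critical spacing is $2\pi/\sqrt{\beta\log\lambda}$ to leading order. Thus the limits of close spacing and high rate cannot be interchanged in the ratio $\hat{\mathcal E}/\bar{\mathcal E}$. At fixed spacing, we prove optimality of $\tilde y$ only up to the factor in (13).

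**Remark 7.** For a motionless stimulus, $\hat y$ is essentially the center of mass decoder studied by Snippe (1996), and inverting $\phi$ is the method of moments. The periodic bias of centroids computed on a grid is also familiar in imaging (Alexander & Ng, 1991). What (13) adds is that the static inversion nearly attains the Bayesian optimum for a moving stimulus, uniformly in the rate.

The proof uses two lemmas, both under the hypotheses of the theorem. The first is a bias–variance calculation of a standard kind and is proved in Appendix A.

**Lemma 2.** We have $c^{-1}\lambda^{-\beta}\le v\le c\lambda^{-\beta}$.

**Lemma 3.** The process $f_t=Cb_t+g(y_t)$ satisfies $\|f\|_T^2\le c\,\epsilon_r^2v$.

**Proof.** Put $\mu_t=g(y_t)$. By the chain rule and Itô's formula,

$$d\mu^{(r-1)}=a_t\,dt+\nabla g(y_t)B_r\,dw .$$

Here $a_t$ and $\mu_t,\dots,\mu_t^{(r-1)}$ are polynomials in $x_t$ of degree at most $r$. Their coefficients are linear in the derivatives of $g$ of orders zero through $r+1$. By (2), all of them are bounded by $c\epsilon_r(1+|x_t|)^r$.

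Lemma 1 and Gronwall's inequality now provide an adapted continuous process $z$ with

$$Cz=g(y),\qquad dz=Az\,dt+B(\eta_t\,dt+\Xi_t\,dw),$$

such that $E|z_t|^2+E|\eta_t|^2\le c\epsilon_r^2$ and $\|\Xi_t\|\le c\epsilon_r$ on $[0,T]$.

Set $\zeta=b+z$, so that $C\zeta=f$, and abbreviate $g(y_t)$ and $\Lambda(y_t)$ to $g$ and $\Lambda$. Since $\nabla\Lambda=\Lambda g$, between spikes we have

$$d\zeta=(A\zeta+B\eta-\Lambda\Sigma C^\top g)\,dt+B\Xi\,dw .$$

At a spike, $\zeta_+=\zeta_-+\Sigma_+C^\top(g-f_-)$.

We follow the quantity $U=\zeta^\top\Sigma^{-1}\zeta$. Between spikes the terms containing $A$ cancel, and its drift is

$$-|B^\top\Sigma^{-1}\zeta|^2+2\eta^\top B^\top\Sigma^{-1}\zeta+\operatorname{tr}(\Xi^\top B^\top\Sigma^{-1}B\Xi)-2\Lambda g^\top f .$$

This is at most $|\eta|^2+c\epsilon_r^2\operatorname{tr}(B^\top\Sigma^{-1}B)-2\Lambda g^\top f$.

At a spike, $\zeta$ undergoes a Kalman update with observation $g$. With $S=I+Y$, completing the square gives

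$$U_+-U_-=|g|^2-(g-f_-)^\top S_-^{-1}(g-f_-).$$

In the joint filtration of the motion and the spikes, $N$ has intensity $\Lambda$. On $[0,T]$ the process $b$ is bounded, $z$ has moments of all orders, and $\|\Sigma_t^{-1}\|$ is at most a multiple of $1+N_T$. The martingale terms therefore have mean zero. Since $U_T\ge0$ and $EU_0\le c\epsilon_r^2$, we get

$$0\le c\epsilon_r^2T+c\epsilon_r^2\,E\!\int_0^T\!\operatorname{tr}(B^\top\Sigma^{-1}B)\,dt+E\!\int_0^T\!\Lambda Q\,dt,\tag{15}$$

where

$$\begin{aligned}Q&=|g|^2-2g^\top f-(g-f)^\top S^{-1}(g-f)\\&=g^\top(I-S^{-1})g-2g^\top(I-S^{-1})f-f^\top S^{-1}f .\end{aligned}$$

Because $\Sigma_t\le\operatorname{Cov}(x_t)$, we have $S^{-1}\ge c^{-1}I$. Also $\|I-S^{-1}\|\le\min(1,\operatorname{tr}Y)$. Applying Young's inequality to the cross term gives

$$Q\le c\epsilon_r^2\operatorname{tr}Y-c^{-1}|f|^2.\tag{16}$$

To control the middle term of (15), use the identity

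$$d\log\det\Sigma=\big(2\operatorname{tr}A+\operatorname{tr}(B^\top\Sigma^{-1}B)\big)dt-\log\det S_-\,dN .$$

Since $\log\det\Sigma_T\le c$ and $\log\det S\le\operatorname{tr}Y$, it implies

$$E\int_0^T\operatorname{tr}(B^\top\Sigma^{-1}B)\,dt\le cT(1+\lambda v).\tag{17}$$

Insert (16) and (17) in (15), and use $c^{-1}\lambda\le\Lambda\le c\lambda$. The result is

$$\lambda\|f\|_T^2\le c\epsilon_r^2(1+\lambda v).$$

Lemma 2 gives $\lambda v\ge c^{-1}$, and the claim follows. ∎

**Proof of Theorem 4.** Substitute $Cb=f-g(y)$ in (5). Functions of the record are orthogonal to $y-\bar y$, so

$$\bar y-\hat y=\langle f\rangle-\langle g(y)\rangle,\tag{18}$$

$$(\phi(y)-\phi(\bar y),\,y-\bar y)_T=v+(f,\,y-\bar y)_T.\tag{19}$$

By (2), the left side of (19) lies between $c^{-1}\bar{\mathcal E}$ and $c\bar{\mathcal E}$. By Lemma 3, the last term has absolute value at most $c\epsilon_r(v\bar{\mathcal E})^{1/2}$. Since $\epsilon_r$ is bounded, we obtain

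$$\bar{\mathcal E}\le cv+c(v\bar{\mathcal E})^{1/2},\qquad v\le c\bar{\mathcal E}+c(v\bar{\mathcal E})^{1/2}.$$

Hence $c^{-1}v\le\bar{\mathcal E}\le cv$, and Lemma 2 gives the first part of (11). Lemma 3 and the Lipschitz bound on $g$ now yield

$$\|f\|_T+\|g(y)-g(\bar y)\|_T\le c\epsilon_r\bar{\mathcal E}^{1/2}.\tag{20}$$

Equation (19) can be written $\bar{\mathcal E}-v=(f-g(y)+g(\bar y),\,y-\bar y)_T$, so the second part of (11) follows.

By (18), $\phi(\bar y)-\hat y=\langle f-g(y)+g(\bar y)\rangle$. Conditional expectation is a contraction, so (20) gives

$$\|\phi(\bar y)-\hat y\|_T\le c\epsilon_r\bar{\mathcal E}^{1/2}.\tag{21}$$

Since $\phi^{-1}$ is Lipschitz,

$$\tilde{\mathcal E}-\bar{\mathcal E}=\|\bar y-\tilde y\|_T^2\le c\epsilon_r^2\bar{\mathcal E},$$

which is (13). Together, (20) and (21) also give $\|\bar y-\hat y+g(y)\|_T\le c\epsilon_r\bar{\mathcal E}^{1/2}$. As $\hat{\mathcal E}-\bar{\mathcal E}=\|\bar y-\hat y\|_T^2$, this proves (12). The assertions about $\|g(y)\|_T$ are proved in Appendix B.

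The horizon entered the constants only through bounds on $\Sigma_t$, on the moments of $x_t$ and on $E|z_t|^2$. For stable $A$ the first two are uniform in time. If also $n=mr$, then $O$ is invertible and $z_t=O^{-1}(\mu_t,\dots,\mu_t^{(r-1)})$, so the third is uniform too. ∎

**Proof of the Corollary.** As $\alpha\to0$ we have $\epsilon_r\to0$, so (13) gives the first statement. For the second, divide (12) by $\bar{\mathcal E}^{1/2}$ and use (11) and (14). For fixed $\alpha$, let $\lambda\to\infty$ in (11)–(13). ∎

## Appendix A. The order of the filter variance

We prove Lemma 2. In each direction we first bound $Y_t$ for fixed spike times, using the auxiliary model, and then average over the actual times.

For the upper bound let $0<\tau\le\min(t,1)$. For $t-\tau\le u\le t$,

$$y_u=Ce^{A(u-t)}x_t-\int_u^tCe^{A(u-u')}B\,dw_{u'} .$$

The integrand is $O(\tau^{r-1})$ because the model has order $r$. Hence

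$$y_u=\sum_{j=0}^{r-1}\Big(\frac{u-t}{\tau}\Big)^jX_j+\varrho_u,\qquad X_j=\frac{\tau^jCA^jx_t}{j!},\qquad E|\varrho_u|^2\le c\tau^{2r-1}.$$

Divide $[t-\tau,t]$ into $2r$ equal pieces, and let $n_1,\dots,n_r$ count the spikes in the odd-numbered ones. Suppose first that every $n_i$ is positive. The average of the observations in the $i$th of these pieces is $\sum_jV_{ij}X_j$, plus an error of mean square at most $c(\tau^{2r-1}+1/n_i)$. Here $V_{ij}$ is the average of $((u-t)/\tau)^j$ over the spike times $u$ in that piece.

By multilinearity, $\det V$ is an average of Vandermonde determinants whose nodes are ordered and separated by at least $1/(2r)$. It is therefore bounded away from zero, and $V^{-1}$ is bounded. Solving for $X_0=y_t$ gives

$$\operatorname{tr}Y_t\le c\Big(\tau^{2r-1}+\sum_{i=1}^r\frac1{1+n_i}\Big).$$

The same inequality holds if some $n_i$ is zero, since $Y_t$ is bounded.

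Given the path, $n_i$ is Poisson with mean at least $\lambda\tau/c$. Thus $E(1+n_i)^{-1}\le\min(1,c/(\lambda\tau))$. Take $\tau=\min(t,\lambda^{-1/(2r)})$ and integrate over $t$ to get

$$v\le c\lambda^{-\beta}+c\,\frac{1+\log\lambda}{\lambda}\le c\lambda^{-\beta}.$$

For the lower bound take $\tau=\frac12\lambda^{-1/(2r)}$, $t\ge\frac12$ and a unit vector $\ell\in\mathbb R^m$. Let $\mu_u=\ell\,((u-t+\tau)/\tau)^r$ on $[t-\tau,t]$, and let $\mu_u=0$ earlier. Lemma 1 gives a deterministic path with $\dot z=Az+B\eta$ and $Cz=\mu$. Both $z$ and $\eta$ vanish before $t-\tau$, and $|\eta|\le c\tau^{-r}$ afterwards.

In the auxiliary model, $\ell^\top(y_t-\hat y_t)$ is a linear functional of $x_0$, $w$ and the $\xi_j$. Shift $w$ by $\int\eta\,du$ and each $\xi_j$ by $-\mu_{t_j}$. The observations do not change, and the functional increases by one. By the Cauchy–Schwarz inequality its variance satisfies

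$$\ell^\top Y_t\ell\ge\Big(\int_0^t|\eta_u|^2du+\sum_j|\mu_{t_j}|^2\Big)^{-1}\ge\big(c\tau^{1-2r}+N_t-N_{t-\tau}\big)^{-1}.$$

Jensen's inequality gives

$$E\operatorname{tr}Y_t\ge(c\tau^{1-2r}+c\lambda\tau)^{-1}\ge c^{-1}\lambda^{-\beta}.$$

This holds on at least half of $[0,T]$, which proves the lemma. ∎

## Appendix B. Some lattice sums

Differentiating (1) term by term gives

$$|\nabla^j(\theta-1)|\le\omega^j\epsilon\sum_{k\in\Gamma^*\setminus\{0\}}(|k|/k_*)^j\,e^{-(|k|^2-k_*^2)/(2\alpha^2)}.$$

For $\alpha\le\alpha_0$ the sum is at most its finite value at $\alpha_0$. This is the first bound in (2). It shows that $\theta\to1$ and $\nabla\phi=I+\nabla^2\log\theta\to I$ uniformly as $\alpha\to0$.

For every $\alpha$, the function $\theta$ is positive. The matrix $\nabla\phi(y)$ is the covariance of $s$ under the weights $\lambda_s(y)/\Lambda(y)$, and it is positive definite because the lattice lies in no hyperplane. Both are periodic in $y$ and continuous in $(\alpha,y)$. Compactness gives the last two bounds in (2) for $\alpha$ away from zero, and the limits just noted cover small $\alpha$. The bounds on $\nabla^jg$ follow by differentiating $g=\nabla\theta/\theta$.

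By (1), $\theta$ is not constant. Since $y_t$ has a positive density, $\|g(y)\|_T>0$. As $\alpha\to0$, uniformly in $y$,

$$g(y)=-\epsilon\sum_{|k|=\omega}k\sin(k^\top y)+o(\omega\epsilon),$$

where the sum runs over the $\nu$ shortest vectors of $\alpha^{-1}\Gamma^*$. Because $y_t$ is a nondegenerate Gaussian, $E[\sin(k^\top y_t)\sin(k'^\top y_t)]$ tends to $\pm\frac12$ if $k'=\pm k$, and to zero otherwise. Squaring and applying dominated convergence in $t$ proves (14). ∎
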